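# A Converse to the Asymptotic Convergence of Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalkanlı and Özgür showed that the probability with which Thompson sampling plays a given set of actions is a martingale. They also showed that it converges to 0 or 1 when the action set is countable and the Bayesian regret is sub-linear. We prove the exact converse: every such martingale arises from Thompson sampling in a bandit with i.i.d. noise, rewards in $[0,1]$, and a unique optimal action. One can further require either total regret below 1 or a positive reward gap. For finite action sets the converse holds up to an arbitrarily small error in total variation, but not exactly. Finally, for finite action sets and rewards with a finite $q$-th moment, $q>1$, we give a sharp series test for the almost sure growth of the number of sub-optimal plays.

## 1 Introduction

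A bandit agent learns about an unknown system only through the rewards of the actions she tries. Thompson sampling [1] tells her to draw each action from the posterior law of the optimal action. Its Bayesian regret has been bounded in many models [2, 3], and with Bernoulli rewards and independent Beta priors it makes $O(\log T)$ sub-optimal plays in expectation [4, 5]. Later work describes the sample paths of Gaussian Thompson sampling and its variants [6, 7]. For a class of priors, its expected number of mistakes is at most twice that of any policy [8]. Results for general environments are qualitative [9, 10]. In particular, Kalkanlı and Özgür [10] allow any prior and any countable action set. From sub-linear Bayesian regret and the martingale property, they deduce that the action probabilities and the action frequencies identify the optimal action almost surely.

We ask whether anything more is true at this level of generality. There is reason to expect so, because the martingale property makes no use of two features of a stochastic bandit. The observations are repeated draws from fixed distributions, and the optimal action is determined by the means of those same distributions. We show that these features impose no further constraint: the martingales described in [10] are exactly the ones that occur. We then determine what changes when the action set is finite, and when the rewards have more than one moment.

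Martingales have been realized as posteriors before. This is classical when the signals may be designed freely in each round [11]. Campbell and Engelund [12] recently realized a class of martingale diffusions as posteriors of binary diffusion experiments. In those constructions the law of the next signal may depend on the time or on earlier signals, and the hidden state need not be a maximizer of mean rewards. Neither freedom is available here. We compensate with two tools from secret sharing, whose origins are given in Section 5.1.

## 2 Problem Setup

### 2.1 The Multi-Armed Bandit Problem

We use the model of [10] with identically distributed noise. The action set $\mathcal A$ is countable, and playing $a$ at time $t\ge1$ yields the real reward
$$Y_{a,t}=g(\theta^*,a,W_t).$$
The function $g$ is Borel, and the $W_t$ are i.i.d. and independent of the parameter $\theta^*\in\Theta$. Parameters and noise take values in standard Borel spaces, so each can be encoded as a real number. We assume $\mathbb E[\sup_a|Y_{a,1}|]<\infty$.

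Let $f(\theta^*,a)=\mathbb E[Y_{a,1}\mid\theta^*]$. We assume that $f(\theta^*,\cdot)$ almost surely (a.s.) has a unique maximizer $A^*$, and we define the gaps
$$\Delta(a)=f(\theta^*,A^*)-f(\theta^*,a),\qquad \Delta_{\min}=\inf_{a\ne A^*}\Delta(a).$$
The action at time $t$ is $A_t$, and $\mathcal H_t$ is the history of the first $t$ actions and observed rewards. We write $N_{B,T}$ for the number of $t\le T$ with $A_t\in B$, and $N_{a,T}$ when $B=\{a\}$. The number of sub-optimal plays is $S_T=T-N_{A^*,T}$.

### 2.2 Thompson Sampling

Let $p_t(a)=\mathbb P(A^*=a\mid\mathcal H_t)$. Thompson sampling draws $A_{t+1}$ from $p_t$ using fresh randomness. We call a bandit *regular* if it satisfies the assumptions of Section 2.1 and Thompson sampling has sub-linear Bayesian regret, that is, $\sum_{t\le T}\mathbb E[\Delta(A_t)]=o(T)$.

**Theorem 2 and Corollary 3 of [10].** *In a regular bandit, for every $B\subseteq\mathcal A$,*
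$$\lim_{t\to\infty}\mathbb P(A_{t+1}\in B\mid\mathcal H_t)=\lim_{T\to\infty}\frac{N_{B,T}}{T}=I_B(A^*)\quad\text{a.s.}\tag{1}$$

To check the regret condition in our examples, we use the following criterion.

**(R)** If the gaps are at most 1 and $A^*$ is $\mathcal H_\infty$-measurable, then the Bayesian regret is sub-linear.

Indeed, martingale convergence then gives $p_t(A^*)\to1$ a.s., and $\mathbb E[\Delta(A_{t+1})]\le 1-\mathbb E[p_t(A^*)]\to0$.

We also use Lévy's extension of the Borel–Cantelli lemma.

**Theorems 4.3.4 and 4.5.5 of [13].** *Let $E_t$ be $\mathcal H_t$-measurable events and let $\Lambda_T=\sum_{t\le T}\mathbb P(E_t\mid\mathcal H_{t-1})$. Almost surely, infinitely many $E_t$ occur if and only if $\Lambda_T\to\infty$, and in that case $\Lambda_T^{-1}\sum_{t\le T}I_{E_t}\to1$.*

### 2.3 Belief Processes

The *belief process* of a partition $B_1,\dots,B_K$ of $\mathcal A$ is the sequence of probability vectors
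$$P_t(z)=\mathbb P(A_{t+1}\in B_z\mid\mathcal H_t)=\mathbb P(A^*\in B_z\mid\mathcal H_t),\qquad t\ge0.$$

A *resolving martingale on $K$ points* is a martingale $(M_t)_{t\ge0}$ of probability vectors on $\{1,\dots,K\}$ that has deterministic $M_0$ and converges a.s. to a random standard basis vector $e_Z$. By (1), every belief process of a regular bandit is a resolving martingale.

One family of examples will be used twice. Let $\rho_t\in(0,1/2)$ be non-increasing with limit 0. The intervals $[\rho_t,1-\rho_t]$ are nested, so there is a martingale that starts at $\rho_0$ and takes values in $\{\rho_t,1-\rho_t\}$ at time $t$. It is the first coordinate of a resolving martingale $M^\rho$ on two points. If $\rho_{t+n}=\rho_t$, then $M^\rho_{t+n}=M^\rho_t$ a.s.

## 3 Main Results

Let $\mathbb D$ be the set of dyadic rationals in $(0,1)$. For $a\in\mathbb D$, let $\operatorname{len}(a)$ be the position of the last 1 in its finite binary expansion.

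**Theorem 1.** *There are a parameter space, a noise law, and two $[0,1]$-valued reward functions $g_1,g_2$ on the action set $\mathbb D$ with the following property. For every $K\ge2$ and every resolving martingale $M$ on $K$ points, there is a prior under which both bandits are regular and, in both, the belief process of the partition*
$$B_z=\{a\in\mathbb D:\operatorname{len}(a)\equiv z \pmod K\},\qquad z=1,\dots,K,$$
*has exactly the law of $M$. Given the belief process, the cells containing $A_1,A_2,\dots$ are independent with laws $P_0,P_1,\dots$. Moreover:*

*(a) under $g_1$, $\sum_{t=1}^\infty\Delta(A_t)\le 2/3$ a.s.;*

*(b) under $g_2$, $\Delta_{\min}>0$ for every value of the parameter.*

The proof is in Section 5.1.

Together with (1), Theorem 1 shows that the laws of belief processes of regular bandits are precisely the laws of resolving martingales. For instance, the probability of playing in $B_1$ can equal $1/2$ for exactly a million rounds and then jump to 0 or 1, although the noise is i.i.d. By (a), replacing sub-linear regret with $O(\sqrt T)$, $O(\log T)$ or even bounded regret yields no new property of the belief process. In (a) the actions in the wrong cell are nearly optimal. Part (b) shows that strict separation from the optimal reward does not help either.

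**Corollary 2.** *Let $r_T>0$ tend to 0, and let $B$ be the set of dyadic rationals of odd length. There is a prior such that, under both $g_1$ and $g_2$,*
$$\frac1{r_T}\left|\frac{N_{B,T}}{T}-I_B(A^*)\right|\to\infty\quad\text{a.s.}$$
*Also, for all large $T$, every $\mathcal H_T$-measurable guess of $I_B(A^*)$ is wrong with probability at least $r_T$.*

*Proof.* Choose $\rho$ as in Section 2.3 with $\rho_T/r_T\to\infty$ and $\sum_t\rho_t=\infty$, and apply Theorem 1 to $M^\rho$. By (1), the cell not containing $A^*$ has probability $\rho_t$ for all large $t$. By Lévy's lemma, the number of plays in that cell is asymptotic to $\sum_{t<T}\rho_t\ge T\rho_T$. The best guess at time $T$ is wrong with probability exactly $\rho_T$. ∎

With finitely many actions, the converse holds approximately but not exactly.

**Theorem 3.** *(a) Let $M$ be a resolving martingale on $K\ge2$ points and let $\epsilon\in(0,1)$. There is a regular bandit with $K$ actions, with $\Delta(a)=1$ for all $a\ne A^*$, in which the law of the whole sequence $(p_t)_{t\ge0}$ is within total variation distance $\epsilon$ of the law of $M$.*

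*(b) There is a resolving martingale on two points whose law is not that of any belief process of a regular bandit with finitely many actions.*

The proof is in Section 5.2.

The constructions in Theorems 1 and 3(a) transmit information through the fine digits of a real-valued reward. The model of [10] permits this, and we make no corresponding claim for Bernoulli or Gaussian rewards. Theorem 3(a) also uses rewards that may have only a first moment. Any higher moment forces a rate, which the next theorem identifies.

**Theorem 4.** *Let $q>1$.*

*(a) In a regular bandit with finitely many actions and $\mathbb E|Y_{a,1}|^q<\infty$ for all $a$,*
$$\sum_{T=1}^\infty\frac{S_T^{\,q}}{T^2}<\infty\quad\text{a.s.}$$
*In particular, $S_T=o(T^{1/q})$ a.s.*

*(b) Let $h\ge1$ be non-decreasing with $\sum_T h(T)^q/T^2<\infty$, and let $\epsilon\in(0,1)$. There is a bandit as in (a), with two actions and $\Delta_{\min}=1$, in which $S_T/h(T)\to\infty$ with probability at least $1-\epsilon$.*

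The proof is in Section 5.3.

Since $|N_{B,T}/T-I_B(A^*)|\le S_T/T$, the estimator of [10] has error $o(T^{1/q-1})$ under the hypotheses of (a). The series test is exact. For example, $S_T$ can grow at least as fast as $T^{1/q}(\log T)^{-\beta}$ with positive probability if and only if $\beta>1/q$.

This differs from the logarithmic growth in [4, 5, 6]. It also differs from the logarithmic regret attainable for heavy-tailed rewards under a known moment bound [14]. Here, as in [10], the moment is averaged over the prior. In the example for (b), the rewards are bounded for each value of the parameter, and the polynomial growth occurs at a parameter under which both rewards are deterministic.

## 4 Conclusion

The martingale property and the convergence theorem of [10] completely describe the belief processes of Thompson sampling on countable action sets, even with i.i.d. noise, bounded rewards and bounded regret. Finite action sets exclude some of these processes but still give a set of laws that is dense in total variation. For finite action sets, a moment of order $q>1$ improves the $o(T)$ bound on sub-optimal plays to a sharp series test.

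## 5 Proofs

### 5.1 Proof of Theorem 1

We first show that conditionally i.i.d. observations can release one new secret in each round while revealing nothing about later secrets. The construction is a real-valued form of Shamir's scheme [15]. Dibert and Csirmaz [16, §3.4] describe a perfect scheme with a continuum of participants and threshold two, which they credit to Csirmaz, Ligeti and Tardos, and note that they could not extend it to larger thresholds. We need every threshold. We obtain them from compactly supported characteristic functions, a device used for perfect secrecy in another setting in [17].

**Lemma 5.** *There are a random element $C$ of $\mathbb R^{\mathbb N}$, a Borel function $\psi$ with values in $(0,1)$, and i.i.d. uniform keys $\kappa_1,\kappa_2,\dots\in[0,1)$ that are functions of $C$, with the following property. Let $U_t$ be i.i.d. uniform on $[0,1]$ and independent of $C$, and put $V_t=\psi(C,U_t)$. Then for every $t$:*

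*(i) $\kappa_1,\dots,\kappa_t$ are a.s. Borel functions of $(V_1,\dots,V_t)$;*

*(ii) $(\kappa_s)_{s>t}$ is independent of $(V_1,\dots,V_t)$.*

*Proof.* Let $C=(c_{s,i})_{s\ge1,\,0\le i<s}$ have independent entries with
$$\mathbb E\,e^{2\pi\mathrm i\lambda c_{s,i}}=(1-2^s|\lambda|)_+ .$$
Thus $2^{-s}c_{s,i}$ has the Fejér density $(\sin(\pi x)/(\pi x))^2$. Define
$$Q_s(u)=\sum_{i<s}c_{s,i}u^i,\qquad \kappa_s=c_{s,s-1}\bmod 1.$$
Let $\psi(C,u)$ be the image of $(u,Q_1(u),Q_2(u),\dots)$ under a fixed Borel isomorphism from $\mathbb R^{\mathbb N}$ to $(0,1)$. The $U_j$ are a.s. distinct, so interpolation gives (i).

For (ii), fix $0\le t<s$, points $u_1,\dots,u_t\in[0,1]$, reals $y_1,\dots,y_t$, and an integer $m\neq0$. On polynomials of degree less than $s$, define the linear functional
$$\Phi(Q)=m\cdot(\text{coefficient of }u^{s-1}\text{ in }Q)+\sum_{j\le t}y_jQ(u_j).$$
It takes the value $m$ on $u^{s-1-t}\prod_{j\le t}(u-u_j)$, whose coefficients have absolute sum at most $2^t$. Hence $|\Phi(u^i)|\ge2^{-t}>2^{-s}$ for some $i<s$, and
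$$\mathbb E\exp\Big(2\pi\mathrm i\Big[m\kappa_s+\sum_{j\le t}y_jQ_s(u_j)\Big]\Big)=\prod_{i<s}\big(1-2^s|\Phi(u^i)|\big)_+=0 .$$
By uniqueness of Fourier transforms on $(\mathbb R/\mathbb Z)\times\mathbb R^t$, the key $\kappa_s$ is uniform and independent of $(Q_s(u_j))_{j\le t}$. The polynomials $Q_s$ are independent of each other, so the keys are i.i.d., and conditioning on $U_1,\dots,U_t$ gives (ii). ∎

The second tool is a known dual form of the fact that the approximate degree of the OR function is unbounded [18]. See [19] for its role in secret sharing. We include a short proof.

**Lemma 6.** *For every $d\ge1$ and $\delta>0$ there are $n$ and laws $\nu^0,\nu^1$ on $\{0,1\}^n$ such that $\nu^0(\mathbf 0)\ge1-\delta$, $\nu^1(\mathbf 0)=0$, and every polynomial of degree at most $d$ has the same mean under both.*

*Proof.* For an integer $b\ge2$, let $n=b^d$ and $w_i=b^i$ for $0\le i\le d$. Let $\sigma_w$ be the uniform law on strings with $w$ ones. A product of $k$ distinct coordinates has $\sigma_w$-mean $\binom wk/\binom nk$, which is a polynomial of degree $k$ in $w$. By Lagrange interpolation, the signed measure $\sigma_0-\sum_i\lambda_i\sigma_{w_i}$ annihilates all polynomials of degree at most $d$, where
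$$\lambda_i=\prod_{j\ne i}\frac{w_j}{w_j-w_i}=\prod_{j\ne i}\frac1{1-b^{\,i-j}},\qquad\sum_i\lambda_i=1 .$$
Put $\Gamma=\sum_i\lambda_i^+=1+\sum_i\lambda_i^-$ and
$$\nu^0=\frac1\Gamma\Big(\sigma_0+\sum_i\lambda_i^-\sigma_{w_i}\Big),\qquad \nu^1=\frac1\Gamma\sum_i\lambda_i^+\sigma_{w_i}.$$
As $b\to\infty$, we have $\lambda_0\to1$ and $\lambda_i\to0$ for $i\ge1$. Hence $\nu^0(\mathbf 0)=1/\Gamma\to1$. ∎

**Step 1: the reward functions.** Take $\Theta=\mathbb D\times\mathbb R^{\mathbb N}$, and write $x_j$ for the binary digits of $x\in\mathbb D$. Define
$$\ell_1(x,a)=(a-x)^2,\qquad \ell_2(x,a)=\tfrac12\big[(a-x)^2+1-x_{\operatorname{len}(a)}\big].$$
Both lie in $[0,1]$ and vanish exactly when $a=x$. The noise $W_t=(U_t,U'_t)$ is uniform on $[0,1]^2$. For $i=1,2$, let
$$g_i\big((x,c),a,(u,u')\big)=\tfrac12\big[I\{u'>\ell_i(x,a)\}+\psi(c,u)\big].$$
The second term does not depend on $a$. So the optimal action is $x$, and $\Delta(a)=\ell_i(x,a)/2$. Since $\psi\in(0,1)$, a reward determines both terms in the bracket. We call the first term the *reward bit*.

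If $\operatorname{len}(a)>\operatorname{len}(x)$, then $\ell_2(x,a)\ge1/2$. Only finitely many other actions exist, which proves (b).

**Step 2: generating the martingale.** Take $C$ from Lemma 5, and split each key $\kappa_s$ into two independent uniform variables $\xi_s,\zeta_s$. Let
$$\mathcal F_t=\sigma(\kappa_1,\dots,\kappa_t),\qquad \mathcal G_t=\sigma(\xi_1,\xi_2,\dots;\zeta_1,\dots,\zeta_t)\supseteq\mathcal F_t .$$
Construct a copy of $M$ by using $\xi_s$ to draw $M_s$ from its conditional law given $M_0,\dots,M_{s-1}$. This copy is a bounded $(\mathcal F_t)$-martingale with limit $e_Z$, so
$$\mathbb P(Z=z\mid\mathcal F_t)=M_t(z).\tag{2}$$
Let $Z_s$ be the smallest index maximizing $M_s$. Almost surely, $Z_s=Z$ for all large $s$.

**Step 3: generating the optimal action.** All congruences are modulo $K$. For each $s\ge1$, take $n_s,\nu_s^0,\nu_s^1$ from Lemma 6 with $d=2s$ and $\delta=2^{-s}$. Choose a set $\mathcal I_s$ of $n_s$ positive integers, all congruent to $s$ and all larger than the elements of the earlier sets. Then $\min\mathcal I_s\ge s$.

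We define binary digits $X_j$. Digits outside $\bigcup_s\mathcal I_s$ are zero. The blocks $X^{(s)}=(X_j)_{j\in\mathcal I_s}$ are generated in order. Set $\gamma_s=1$ if both of the following hold, and $\gamma_s=0$ otherwise:

- $s\equiv Z_s$;
- either all earlier blocks are zero, or the last non-zero earlier block has index not congruent to $s$.

Then use $\zeta_s$ to draw $X^{(s)}$ from $\nu_s^{\gamma_s}$. The bit $\gamma_s$ is $\mathcal G_{s-1}$-measurable, and the block $X^{(s)}$ is $\mathcal F_s$-measurable.

Almost surely, $\gamma_s=1$ implies $X^{(s)}\ne\mathbf 0$ for every $s$. By the Borel–Cantelli lemma there is a.s. an $s_0$ such that, for all $s\ge s_0$, we have $Z_s=Z$, and $\gamma_s=0$ implies $X^{(s)}=\mathbf 0$.

Take $s_1\ge s_0$ with $s_1\equiv Z$. After stage $s_1$, the last non-zero block exists and has index congruent to $Z$. Either this was already so and $\gamma_{s_1}=0$, or $\gamma_{s_1}=1$ and block $s_1$ is non-zero. By induction, $\gamma_s=0$ and $X^{(s)}=\mathbf 0$ for all $s>s_1$. Therefore
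$$X=\sum_jX_j2^{-j}\in B_Z\quad\text{a.s.}$$
Our prior is the law of $\theta^*=(X,C)$. Under it $A^*=X$, and $P_t(z)=\mathbb P(Z=z\mid\mathcal H_t)$.

**Step 4: computing the posterior.** The history $\mathcal H_t$ consists of $V_{1:t}=(V_1,\dots,V_t)$ and a countably valued record $R_t$ of actions and reward bits. For a record $r=((a_j,\beta_j))_{j\le t}$,
$$\mathbb P(R_t=r\mid C,V_{1:t})=\alpha_r(V_{1:t})\,L_r .\tag{3}$$
Here $\alpha_r$ is the product of the agent's probabilities of choosing the recorded actions along this history, and
$$L_r=\prod_{j\le t}\big[\beta_j(1-\ell_i(X,a_j))+(1-\beta_j)\ell_i(X,a_j)\big].$$
By Lemma 5, a bounded function of the keys has the same conditional expectation given $V_{1:t}$ as given $\mathcal F_t$. Bayes' rule and (3) therefore give
$$\mathbb P(Z=z\mid\mathcal H_t)=\frac{\mathbb E[I\{Z=z\}L_r\mid\mathcal F_t]}{\mathbb E[L_r\mid\mathcal F_t]}\quad\text{a.s. on }\{R_t=r\}.\tag{4}$$
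The denominator is a.s. positive on that event.

We claim that $\mathbb E[L_r\mid\mathcal G_t]$ is $\mathcal F_t$-measurable. Each $\ell_i(X,a)$ is a series of monomials of degree at most 2 in the digits, with absolutely summable coefficients. Thus $L_r$ is such a series of degree at most $2t$, and it suffices to treat one monomial.

Write the monomial as $\prod_{s\le s'}F_s(X^{(s)})$, where each $F_s$ has degree at most $2t$. For $s>t$, Lemma 6 shows that
$$\mathbb E[F_s(X^{(s)})\mid\mathcal G_{s-1}]=\int F_s\,d\nu_s^{\gamma_s}=\int F_s\,d\nu_s^0,$$
which is a constant. Integrating out the blocks $s',s'-1,\dots,t+1$ in turn leaves a constant multiple of a function of the first $t$ blocks. This proves the claim.

Since $Z$ is $\mathcal G_t$-measurable, the claim and (2) give
$$\mathbb E[I\{Z=z\}L_r\mid\mathcal F_t]=\mathbb E\big[I\{Z=z\}\,\mathbb E[L_r\mid\mathcal G_t]\,\big|\,\mathcal F_t\big]=M_t(z)\,\mathbb E[L_r\mid\mathcal F_t].$$
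By (4), $P_t=M_t$ a.s. for every $t$.

It follows that $\mathbb P(A_{t+1}\in B_z\mid\theta^*,\mathcal H_t)=M_t(z)$. As $M$ is a function of $\theta^*$, the visited cells are conditionally independent with the stated laws.

**Step 5: the regret.** The first $t$ digits of $X$ are $\mathcal F_t$-measurable, so they are known at time $t$ by Lemma 5(i). Thus $X$ is $\mathcal H_\infty$-measurable, and both bandits are regular by (R).

The action $A_{t+1}$ is drawn from the posterior of $X$, so it a.s. shares those $t$ digits with $X$. Under $g_1$ this gives
$$\sum_{t\ge0}\Delta(A_{t+1})\le\tfrac12\sum_{t\ge0}4^{-t}=\tfrac23,$$
which proves (a). ∎

### 5.2 Proof of Theorem 3

**Part (a).** Let $\theta^*=C$, and construct $M$, $Z$ and $Z_s$ as in Step 2 above. We restrict the parameter space to the set of full measure on which $M$ converges to a basis vector.

Choose times $1\le t_1<t_2<\cdots$ with $\mathbb P(Z_{t_k}\ne Z)\le2^{-k}$. Define vectors in $\mathbb Z^K$ by
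$$D_1=e_{Z_{t_1}},\qquad D_k=e_{Z_{t_k}}-e_{Z_{t_{k-1}}}\quad(k\ge2).$$
Then $D_k$ is $\mathcal F_{t_k}$-measurable, $\sum_kD_k=e_Z$, and $\sum_k\mathbb E\|D_k\|_\infty<\infty$. Put $m_k=\lceil2^kt_k/\epsilon\rceil$ for $k\ge1$, and set $t_0=m_0=0$ and $D_0=0$.

The noise is $W_t=(U_t,J_t)$, with independent coordinates. Here $\mathbb P(J_t=k)=1/m_k$ for $k\ge1$, and $J_t=0$ with the remaining probability. Fix a Borel isomorphism $\chi$ from $(0,1)\times\{0,1,2,\dots\}$ to $(0,1)$. For $a\in\{1,\dots,K\}$, let
$$Y_{a,t}=m_{J_t}D_{J_t}(a)+\chi(V_t,J_t).$$
We have $\mathbb E[\max_a|Y_{a,1}|]\le1+\sum_k\mathbb E\|D_k\|_\infty<\infty$. The mean reward is $I\{a=Z\}$ plus a term that does not depend on $a$. So $A^*=Z$, and all other gaps equal 1. The rewards reveal every key, so the bandit is regular by (R).

The history consists of $V_{1:t}$ and the record $R_t=((A_j,J_j,\lfloor Y_{A_j,j}\rfloor))_{j\le t}$. For $r=((a_j,k_j,y_j))_{j\le t}$, equations (3) and (4) hold with
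$$L_r=\prod_{j\le t}\mathbb P(J_1=k_j)\,I\{m_{k_j}D_{k_j}(a_j)=y_j\}.$$
If $t_{k_j}\le j$ for all $j\le t$, then $L_r$ is $\mathcal F_t$-measurable. In that case (2) and (4) give $p_t=M_t$ a.s. on $\{R_t=r\}$. Consequently,
$$\mathbb P(p_t\ne M_t\text{ for some }t)\le\mathbb P(t_{J_j}>j\text{ for some }j)\le\sum_{k\ge1}\frac{t_k}{m_k}\le\epsilon .$$

**Part (b).** Take $M^\rho$ for a sequence $\rho$ that is constant on arbitrarily long intervals. Suppose that it has the law of the belief process of a partition $B_1,B_2$ in a regular bandit with $k<\infty$ actions. Let $Z$ be the index of the cell containing $A^*$. We show that $\Delta_{\min}=0$ a.s., which contradicts the uniqueness of $A^*$.

Fix $\eta,\tau>0$ and an integer $m\ge1$. Put $n=km$, and choose $t$ with $\rho_{t+n}=\rho_t$. Then $P_{t+n}=P_t$ a.s., so $Z$ and $\mathcal H_{t+n}$ are conditionally independent given $\mathcal H_t$.

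Fix a value of $\mathcal H_t$ outside a null set, and let $\mathbb P'$ be the conditional law. Both values of $Z$ have positive $\mathbb P'$-probability. Call $a$ *alive* at time $s$ if $p_s(a)>0$. Conditioning on $A_{t+1}=a$ shows that
$$Y_{a,t+1}\text{ is independent of }Z\text{ under }\mathbb P'\text{ whenever }a\text{ is alive at time }t.\tag{5}$$

Consider another way to continue from time $t$. Cycle through the action set $m$ times, playing each action that is currently alive and skipping the others. Then follow Thompson sampling until time $t+n$. Let $\mathbb Q$ be the resulting law.

The law of $(\theta^*,\mathcal H_{t+n})$ under $\mathbb Q$ has a density with respect to its law under $\mathbb P'$. This density is the product, over the cycling steps $s$, of $I\{A_s\text{ is the prescribed action}\}/p_{s-1}(A_s)$. It depends only on the history, so $Z$ and $\mathcal H_{t+n}$ remain independent under $\mathbb Q$.

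Call an action a *survivor* if it is alive at all times $t,\dots,t+n$. Every survivor is played in each cycle. The action $A^*$ is a survivor $\mathbb P'$-a.s., and hence $\mathbb Q$-a.s.

Generate the rewards of the cycling steps from a table whose row $a$ contains $m$ rewards of action $a$, i.i.d. given $\theta^*$. Let $\hat\mu_a$ be the mean of row $a$. Truncation at $\tau$ gives
$$\mathbb E_{\mathbb Q}\big[|\hat\mu_a-f(\theta^*,a)|\,\big|\,\theta^*\big]\le\frac\tau{\sqrt m}+2\,\mathbb E\big[|Y_{a,t+1}|\,I\{|Y_{a,t+1}|>\tau\}\,\big|\,\theta^*\big].$$
Let $F$ be the event that $|\hat\mu_a-f(\theta^*,a)|>\eta$ for some $a$ alive at time $t$. By (5) and Markov's inequality, $\mathbb Q(F\mid Z=z)\le\omega/\eta$ for $z=1,2$, where
$$\omega=\sum_a\Big(\frac\tau{\sqrt m}+2\,\mathbb E\big[|Y_{a,t+1}|\,I\{|Y_{a,t+1}|>\tau\}\,\big|\,\mathcal H_t\big]\Big).$$

Let $E_z$ be the event that some survivor in $B_z$ has a row mean exceeding that of every other survivor by more than $2\eta$. This event is determined by $\mathcal H_{t+n}$. On $E_z\cap\{Z\ne z\}$ that survivor beats $A^*$ by more than $2\eta$, so $F$ occurs. By independence,
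$$\mathbb Q(E_z)=\mathbb Q(E_z\mid Z\ne z)\le\omega/\eta .$$
If $\Delta_{\min}>4\eta$, then at least one of $E_1,E_2,F$ occurs. The law of $\theta^*$ is the same under $\mathbb Q$ and $\mathbb P'$, so $\mathbb P(\Delta_{\min}>4\eta\mid\mathcal H_t)\le3\omega/\eta$. Taking expectations,
$$\mathbb P(\Delta_{\min}>4\eta)\le\frac3\eta\sum_a\Big(\frac\tau{\sqrt m}+2\,\mathbb E\big[|Y_{a,1}|\,I\{|Y_{a,1}|>\tau\}\big]\Big).$$
The right side does not involve $t$. Letting $m\to\infty$, then $\tau\to\infty$, and then $\eta\to0$ gives $\Delta_{\min}=0$ a.s. ∎

### 5.3 Proof of Theorem 4

Let $\hat\mu_{a,t}$ and $\hat v_{a,t}$ be the averages of $Y_{a,j}$ and $|Y_{a,j}|^q$ over the times $j\le t$ with $A_j=a$. We need a deviation bound in the spirit of Baum and Katz [20] that survives averaging over the prior. It follows from a standard exponential supermartingale.

**Lemma 7.** *Under the hypotheses of Theorem 4(a), for each $\delta\in(0,1/2]$ there is a random variable $\Xi\ge0$ with $\mathbb E[\Xi^{q-1}]<\infty$ such that a.s., for all $a$ and $t$ with $N_{a,t}\ge1$,*
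$$|\hat\mu_{a,t}-f(\theta^*,a)|\le2\delta(1+\hat v_{a,t})+\frac{\Xi}{N_{a,t}} .$$

*Proof.* Let $v=\max_a\mathbb E[|Y_{a,1}|^q\mid\theta^*]$ and $b=((1+v)/\delta)^{1/(q-1)}$, so that $\mathbb E[b^{q-1}]<\infty$. Put $\tilde Y_{a,j}=Y_{a,j}I\{|Y_{a,j}|\le b\}$ and $\tilde\mu_a=\mathbb E[\tilde Y_{a,1}\mid\theta^*]$. Then
$$|Y_{a,j}-\tilde Y_{a,j}|\le b^{1-q}|Y_{a,j}|^q\le\delta|Y_{a,j}|^q,\qquad|\tilde\mu_a-f(\theta^*,a)|\le b^{1-q}v\le\delta.\tag{6}$$

For $|x|\le1/2$ we have $e^{x-x^2}\le1+x$. Hence, for $\lambda=\pm\delta/b$, the process
$$\exp\sum_{j\le t:\,A_j=a}\big(\lambda(\tilde Y_{a,j}-\tilde\mu_a)-\lambda^2\tilde Y_{a,j}^2\big)$$
is a supermartingale for the filtration $\sigma(\theta^*,\mathcal H_t)$, and it starts at 1. Let $G\ge0$ be the supremum of the exponents over $t$, $a$ and the sign of $\lambda$. The maximal inequality gives $\mathbb P(G>u\mid\theta^*)\le2|\mathcal A|e^{-u}$. So $\Xi=bG/\delta$ satisfies $\mathbb E[\Xi^{q-1}]<\infty$.

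Since $\tilde Y_{a,j}^2\le b(1+|Y_{a,j}|^q)$, the definition of $G$ gives
$$\Big|\sum_{j\le t:\,A_j=a}(\tilde Y_{a,j}-\tilde\mu_a)\Big|\le\delta N_{a,t}(1+\hat v_{a,t})+\Xi .$$
Dividing by $N_{a,t}$ and adding the errors in (6) completes the proof. ∎

**Part (a).** Fix distinct actions $a,a'$ and $\delta\in\{2^{-i}:i\ge1\}$, and take $\Xi$ from Lemma 7. Let $E_t$ be the $\mathcal H_t$-measurable event that
$$N_{a',t}\ge N_{a,t}\ge1\quad\text{and}\quad\hat\mu_{a',t}-\hat\mu_{a,t}\ge2\delta(3+\hat v_{a,t}+\hat v_{a',t}).$$
On $E_t\cap\{A^*=a\}$, Lemma 7 bounds $\hat\mu_{a',t}-\hat\mu_{a,t}$ by $2\delta(2+\hat v_{a,t}+\hat v_{a',t})+2\Xi/N_{a,t}$. Hence $N_{a,t}\le\Xi/\delta$ on this event.

Given $\mathcal H_t$, the actions $A^*$ and $A_{t+1}$ are independent with common law $p_t$. Also, each value of $N_{a,t}$ occurs at most once among the times $t$ with $A_{t+1}=a$. Therefore
$$\mathbb E\sum_tI_{E_t}N_{a,t}^{q-2}p_t(a)^2=\mathbb E\sum_tI_{E_t}N_{a,t}^{q-2}I\{A^*=A_{t+1}=a\}\le\mathbb E\sum_{1\le n\le\Xi/\delta}n^{q-2}<\infty.\tag{7}$$
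So the first series in (7) is a.s. finite, simultaneously for all $a$, $a'$ and $\delta$.

Now consider a sample path on which $A^*=a'$ and $N_{a,t}\to\infty$. By (1), $N_{a',t}/t\to1$. Given $\theta^*$, the rewards from successive plays of an action may be read from an i.i.d. sequence. By the strong law, the sample means of $a$ and $a'$ converge to their mean rewards, and $\hat v_{a,t}$ and $\hat v_{a',t}$ have finite limits. Since $\Delta(a)>0$, for small enough $\delta$ the event $E_t$ holds for all large $t$.

Put $\Lambda_t=\sum_{j<t}p_j(a)$. Lévy's lemma gives $N_{a,t}/\Lambda_t\to1$, and $\Lambda_{t+1}-\Lambda_t=p_t(a)\le1$. By (7) and the mean value theorem,
$$\sum_{t\ge0}\big(\Lambda_{t+1}^{q/2}-\Lambda_t^{q/2}\big)^2<\infty .$$
Hardy's inequality states that $\sum_{T\ge1}(T^{-1}\sum_{t<T}u_t)^2\le4\sum_{t\ge0}u_t^2$ for non-negative $u_t$. Applied to these increments, it gives $\sum_T\Lambda_T^q/T^2<\infty$. Hence $\sum_TN_{a,T}^q/T^2<\infty$.

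The same conclusion is immediate when $a$ is played finitely often. Summing over the finitely many sub-optimal actions proves the convergence of the series in (a). Finally, $S_T$ is non-decreasing, so $S_T^q/T\le\sum_{t\ge T}S_t^q/t^2\to0$.

**Part (b).** Monotonicity of $h$ gives $\sum_k2^{-k}h(2^{k+1})^q<\infty$. We can therefore choose integers $n_k\ge2$, for $k\ge1$, with
$$\frac{n_k}{h(2^{k+1})}\to\infty,\qquad\sum_k2^{-k}n_k^q<\infty .$$
Let $\mathbb P(\theta^*=0)=1-\epsilon$, and let $\mathbb P(\theta^*=k)=\pi_k=c\,2^{-k}n_k$ for $k\ge1$, where $c$ is chosen so that $\sum_k\pi_k=\epsilon$.

Action 1 always pays 1. If $\theta^*=0$, action 2 always pays 0. If $\theta^*=k\ge1$, action 2 pays $2n_k$ with probability $1/n_k$, and 0 otherwise. Thus $\Delta_{\min}=1$, and
$$\mathbb E[Y_{2,1}^q]=2^qc\sum_k2^{-k}n_k^q<\infty .$$

Once action 2 has paid a positive reward, $p_t(2)=1$. Before that,
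$$p_t(2)=\frac{w(N_{2,t})}{1-\epsilon+w(N_{2,t})}\ge w(N_{2,t}),\qquad w(N)=\sum_k\pi_k\Big(1-\frac1{n_k}\Big)^N.\tag{8}$$
If action 2 were played only finitely often, $p_t(2)$ would eventually be a positive constant, contradicting Lévy's lemma. So it is a.s. played infinitely often. It follows that, a.s., $A^*=2$ exactly when action 2 eventually pays a positive reward. The bandit is regular by (R).

Now work on $\{\theta^*=0\}$, where $S_T=N_{2,T}$. Let $2^k\le T<2^{k+1}$, and suppose that $S_T\le n_k$. Since $(1-1/n_k)^{n_k}\ge1/4$, equation (8) gives $p_t(2)\ge\pi_k/4$ for all $t<T$. Thus
$$\sum_{t<T}p_t(2)\ge\frac{c\,n_k}4 .$$
By Lévy's lemma, $S_T\ge\frac12\sum_{t<T}p_t(2)$ for all large $T$. So, whether or not $S_T\le n_k$, we eventually have $S_T\ge\min(1,c/8)\,n_k$. Since $h(T)\le h(2^{k+1})$, we conclude that $S_T/h(T)\to\infty$ a.s. on $\{\theta^*=0\}$. ∎
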